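# Multi-turn Preference Optimization Learns to Hang Up: Its Iteration Complexity Is $\tilde\Theta(\sqrt H/\alpha^2)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn Preference Optimization (MTPO; Shani et al., 2024) trains a conversational agent by running self-play mirror descent at every state. For $H$ turns and regularization $\alpha$, its guarantee reaches constant KL divergence from the Nash equilibrium after $O(H/\alpha^2+H^3\log^2(1/\mu_{\min}))$ iterations, where $\mu_{\min}$ is the smallest positive reference probability. We determine how far this can be improved. Up to logarithmic factors, the worst-case number of iterations is $\sqrt H/\alpha^2$, for all horizons between a constant and $e^{c/\alpha}$.

The lower bound uses a deterministic environment with four actions, in which the local updates accumulate into a length penalty. Even when the rater prefers long conversations, MTPO learns to end them early. It can then lose to its own initial policy long after the single-turn algorithm has converged on the same game.

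## 1 Introduction

A language model that teaches, negotiates or uses tools is judged on a whole conversation, but it is trained one decision at a time. Shani et al. (2024) connected the two levels through a preference-based Q-function. Their algorithm, MTPO, takes a mirror descent step of size $\eta_t=\frac{2}{\alpha(t+2)}$ at each state. Their Theorem 4.2 bounds its distance from the regularized Nash equilibrium $\pi^*$:

$$\mathrm{KL}(\pi^*\|\pi_t)\le \frac{32H\mathbb Q^2}{\alpha^2(t+1)},\qquad \mathbb Q\le\max\Big\{4\alpha H\log\frac1{\mu_{\min}},\,1\Big\}.\tag{1}$$

One may suspect that the horizon enters (1) only through the proof. A conversation earns a single preference in $[0,1]$, and the equilibrium lies within divergence $1/(2\alpha)$ of the initial policy for every $H$. The question matters most for the token-level use proposed in their Remark 3.3, where $H$ is the length of a response.

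**Contributions.** We show that the dependence on the horizon is real, and we find its order. The starting point is that each MTPO iterate is optimal for a problem with an extra cost at every state, which we call the *toll* (Section 3).

We construct a game in which intransitive preferences keep the toll above a constant at all $H$ turns for about $\alpha^{-2}$ iterations (Section 4). After that, the toll can decay only as $t^{-2}$. This gives

$$\mathrm{KL}(\pi^*\|\pi_t)\ \ge\ cH\min\{1,(\alpha^2t)^{-2}\}-1.$$

In a version of the game whose rater prefers long conversations, MTPO wins only about a quarter of its comparisons with the equilibrium for $\Omega(\sqrt{H/\alpha^3})$ iterations. We also prove lower bounds for MTPO-$\tau$, for MTPO with capped steps, and for multi-turn RLHF.

Finally, we prove a matching upper bound for all instances (Section 5). It replaces $\mathbb Q$ by $O(\log t)$, and it improves the decay of the horizon-dependent term from $1/t$ to $1/t^2$.

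**Related work.** Munos et al. (2023) proved the single-turn rate $O(1/(\alpha^2t))$. Linear rates are known for small constant steps and for proximal methods (Sokota et al., 2023; Tiapkin et al., 2025; Nan et al., 2026). The analysis of Sokota et al. also covers sequence-form updates in extensive-form games. Wu et al. (2025) solve unregularized multi-step games by optimistic mirror descent over occupancy measures. These upper bounds concern other updates or schedules. We know of no earlier lower bound for MTPO.

The closest idea to our toll is due to Li and Tsuchiya (2026), who build on the link between soft backups and global mirror descent (Neu et al., 2017). They observe that a soft Q-function is an ordinary one with a bonus, and they use soft Q-functions to remove a factor $H$ from regret upper bounds in adversarial MDPs. Lemma 3.1 is an accumulated, regularized form of their identity, written with averaged values as in Vieillard et al. (2020). We show that in self-play the missing bonus can sustain itself at every turn, and we determine the resulting delay.

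Lower bounds for policy mirror descent with a fixed, unregularized reward appear in Johnson et al. (2023) and Barua and Khodadadian (2026). Our construction uses the outward drift of multiplicative weights in zero-sum games, found by Bailey and Piliouras (2018). Our upper bound uses a total-variance argument in the style of Azar et al. (2013) and the moment bound of Khas'minskii (1959).

## 2 Preliminaries

Throughout, $c$ and $C$ denote sufficiently small and sufficiently large universal positive constants. Logarithms are natural.

**Multi-turn preference games.** An instance consists of a finite MDP with layers $\mathcal X_1,\dots,\mathcal X_{H+1}$, initial state $x_1$ and transition function $p$, together with a reference policy $\mu$ and a preference model $\mathcal P$. The model compares final states, takes values in $[0,1]$, and satisfies $\mathcal P(x\succ x')+\mathcal P(x'\succ x)=1$. It extends to policies by averaging over independent trajectories. We discard actions with $\mu(y|x)=0$. For a function $f$ of the state, we write $\bar f(x,y)=\mathbb E_{x'\sim p(\cdot|x,y)}f(x')$.

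The divergence between action distributions at $x$ is $\mathrm{KL}(\pi\|\pi')[x]$. The divergence between trajectory laws is $\mathrm{KL}(\pi\|\pi')=\mathbb E_\pi\sum_h\mathrm{KL}(\pi\|\pi')[x_h]$. The regularized preference is

$$\mathcal P_\alpha(\pi\succ\pi')=\mathcal P(\pi\succ\pi')-\alpha\mathrm{KL}(\pi\|\mu)+\alpha\mathrm{KL}(\pi'\|\mu).$$

It has a unique Nash equilibrium $\pi^*$, which satisfies $\mathcal P_\alpha(\pi^*\succ\pi)\ge\frac12$ for every $\pi$ (Shani et al., 2024, Lemma 3.2).

**The algorithms.** Given terminal rewards $r_t\in[0,1]$, define

$$V_t(x_h)=\mathbb E_{\pi_t}\Big[r_t(x_{H+1})-\alpha\sum_{i=h}^H\mathrm{KL}(\pi_t\|\mu)[x_i]\ \Big|\ x_h\Big].$$

The corresponding Q-function differs from $\bar V_t$ by a term that does not depend on the action. Hence the three algorithms of Shani et al. all take the form

$$\pi_1=\mu,\qquad \pi_{t+1}(y|x)\ \propto\ \mu(y|x)^{\beta_t}\,\pi_t(y|x)^{1-\beta_t}\,e^{\eta_t\bar V_t(x,y)}.\tag{2}$$

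- **MTPO** has $r_t=\mathcal P(\cdot\succ\pi_t)$ and $\beta_t=\alpha\eta_t=\frac2{t+2}$.
- **Multi-turn RLHF** has the same steps and a fixed reward. For this algorithm, $\pi^*$ denotes the optimal regularized policy.
- **MTPO-$\tau$** plays a geometric mixture with $\mu$, and we let $\pi_t$ denote that mixture. Composing its update with the next mixing step gives (2) with $r_t=\mathcal P(\cdot\succ\pi_t)$, $\beta_t=\frac2{t+3}$ and $\eta_t=\frac{2(t+1)}{\alpha(t+2)(t+3)}$.

Put $\gamma_t=\beta_t-\alpha\eta_t$. This is zero except for MTPO-$\tau$, where it equals $\frac2{(t+2)(t+3)}$. For a sequence $a$, define its discounted sum by

$$S_1[a]=0,\qquad S_{t+1}[a]=(1-\beta_t)S_t[a]+a_t .$$

## 3 The toll and the hang-up game

**The toll.** Let

$$\kappa_t(x)=\mathrm{KL}(\pi_t\|\pi_{t+1})[x],\qquad k_t(x)=\mathrm{KL}(\pi_t\|\mu)[x].$$

Define the accumulated value $W_t=S_t[\eta V]$ and the toll $\lambda_t=S_t[\kappa-\gamma k]$. Together they describe the iterates exactly (proof in Appendix A).

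**Lemma 3.1.** *For every $t$, non-final state $x$ and action $y$,*

$$\log\frac{\pi_t(y|x)}{\mu(y|x)}=\bar W_t(x,y)-W_t(x)-\lambda_t(x).\tag{3}$$

Equation (3) is the soft Bellman equation for a problem with terminal reward $W_t$ and cost $\lambda_t(x)$ for visiting $x$. Thus MTPO avoids states where its policy has recently changed. With one turn, all trajectories pay the same toll and it has no effect. With many turns, the agent can avoid tolls by ending the conversation.

**The hang-up game $\mathcal M(H,b)$.** Let $H\ge2$ and $0\le b\le\frac14$. There are open states $o_1,\dots,o_H$, and the agent starts at $o_1$. At $o_h$ it may wait, which leads to $o_{h+1}$, or give an answer $j\in\{1,2,3\}$. At $o_H$ it must answer. After an answer, the state records $(h,j)$ and later actions have no effect. We write $N$ for the turn of the answer.

At $o_h$, the reference policy answers with probability $1/(H-h+1)$, and it draws its answer from $\nu=(\frac45,\frac1{10},\frac1{10})$. After the answer it is uniform. So $N$ is uniform under $\mu$, and $\mu_{\min}=1/(10H)$.

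Let $R$ be the rock-paper-scissors matrix, $(Rv)_j=v_{j-1}-v_{j+1}$ with indices modulo 3. The preference model is

$$\mathcal P\big((h,j)\succ(h',j')\big)=\frac12+\frac{R_{jj'}}4+b\,\frac{h-h'}H .\tag{4}$$

For $b=0$ the rater ignores length. For $b>0$ it prefers longer conversations.

## 4 Lower bounds for the multi-turn algorithms

**MTPO.** The following is our main result. Proofs for this section are in Appendix B.

**Theorem 4.1.** *Let $\alpha\le c$ and $2\le H\le e^{c/\alpha}$. On $\mathcal M(H,0)$, MTPO satisfies, for every $t\ge2$,*

$$\mathrm{KL}(\pi^*\|\pi_t)\ \ge\ cH\min\Big\{1,\frac1{\alpha^4t^2}\Big\}-1.\tag{5}$$

*Proof sketch.* The distribution of the answer follows single-turn self-play in rock-paper-scissors. It keeps moving as long as $\eta_t\ge C\alpha$, which is for about $\alpha^{-2}$ iterations. This movement adds to the toll at $o_h$ in proportion to the probability of answering there. In turn, large tolls at later states keep that probability above a constant. An induction therefore keeps all $H$ tolls above a constant. Afterwards, each toll shrinks by at most the factor $t/(t+2)$ per iteration. A toll of $\theta$ per turn leaves probability about $e^{-\theta H/2}$ for the second half of the conversation, which the equilibrium reaches at least half of the time. ∎

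If $H\ge C$ and $4\alpha H\log(10H)\le1$, then (1) applies with $\mathbb Q\le1$. Theorem 4.1 shows that it is attained up to a constant at $t=\lceil\alpha^{-2}\rceil$.

**Win rates.** When the rater cares about length, the error appears in the preference itself.

**Theorem 4.2.** *Let $\alpha\le c$ and $1/\alpha\le H\le e^{c/\alpha}$. On $\mathcal M(H,\frac14)$, the equilibrium has $\mathbb E_{\pi^*}N\ge(1-4\alpha)H$. For every $2\le t\le c\sqrt{H/\alpha^3}$, MTPO has*

$$\mathbb E_{\pi_t}N\le3\alpha H,\qquad \mathcal P(\pi_t\succ\pi^*)\le\tfrac14+5\alpha .$$

*If in addition $t\ge C/\alpha^2$, then $\mathcal P(\pi_t\succ\mu)\le\frac25$.*

**Other variants.** The effect survives both the mixture policy and the removal of the large initial steps. A weaker form occurs with a fixed reward.

**Theorem 4.3.** *The following hold on $\mathcal M(H,0)$.*

1. *If $\alpha\le c$ and $H\le\alpha^{-3}$, then MTPO-$\tau$ satisfies (5) for every $t\ge2$.*
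2. *Fix $H$ and a cap $\eta_{\max}>0$. For all sufficiently small $\alpha$, MTPO with $\eta_t=\min\{\eta_{\max},\frac2{\alpha(t+2)}\}$ and $\beta_t=\alpha\eta_t$ satisfies (5) for every $t\ge\alpha^{-2}$. The constant in (5) remains universal.*
3. *If $\alpha\le c$ and $H\le e^{c/\alpha}$, then multi-turn RLHF with reward $\mathcal P(\cdot\succ\mu)$ satisfies $\mathrm{KL}(\pi^*\|\pi_t)\ge \frac{H}{60\alpha t^2}-1$ for every $t\ge2$.*

## 5 A matching upper bound

The next theorem holds for arbitrary preferences and stochastic transitions (proofs in Appendix C). Let

$$B_t=2+\min\Big\{2\log t,\ \alpha H\log\frac1{\mu_{\min}}\Big\}.$$

**Theorem 5.1.** *Let $\alpha\le1$. On every instance, MTPO and multi-turn RLHF satisfy*

$$\mathrm{KL}(\pi^*\|\pi_t)\le\min\left\{\frac{HB_t^2}{2\alpha^2(t+1)},\ \ \frac{30HB_t^4}{\alpha^4t^2}+\frac{60B_t^2}{\alpha^2t}\right\}.$$

*Proof sketch.* By (3), the update is an exponential weights step on $V_t-\alpha W_t$. Since tolls are nonnegative, this function is a supermartingale under $\pi_t$, and its range is at most $B_t$. Its conditional variances therefore sum to $O(B_t^2)$, with exponential tails. A change of measure bounds their sum under $\pi^*$ without a factor $H$. We use this bound after about $B_t^2/\alpha^2$ iterations, and a state-by-state bound before then. ∎

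Let $t^*(H,\alpha)$ be the first iteration from which MTPO keeps $\mathrm{KL}(\pi^*\|\pi_t)\le1$ on every instance of horizon $H$.

**Corollary 5.2.** *For $\alpha\le c$ and $C\le H\le e^{c/\alpha}$,*

$$c\,\frac{\sqrt H}{\alpha^2}\ \le\ t^*(H,\alpha)\ \le\ C\,\frac{\sqrt H}{\alpha^2}\log^2\frac H\alpha .$$

*If also $\alpha H\log(10H)\le1$, then the worst case over instances with $\alpha H\log(1/\mu_{\min})\le1$ is $\Theta(\sqrt H/\alpha^2)$.*

**Remark 5.3 (Token level versus sequence level).** Since $\mathcal M(H,0)$ is deterministic, it is also a one-turn game with $3H$ actions and the same equilibrium. In that form, under the hypotheses of Corollary 5.2, Theorem 5.1 applies with $B_t\le3$ and gives $O(\alpha^{-2})$ iterations. So applying MTPO to tokens instead of whole responses can cost a factor $\Omega(\sqrt H)$ on the same game.

**Remark 5.4 (The range of horizons).** For $\alpha\le\frac12$, MTPO satisfies $\mathrm{KL}(\pi^*\|\pi_t)\le\exp(C\alpha^{-1}\log^2(1/\alpha))$ for all $t$ and $H$. The condition $H\le e^{c/\alpha}$ in Theorem 4.1 is thus necessary up to logarithms in the exponent.

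**Limitations.** The lower bounds concern the stated algorithms and schedules with exact Q-functions. They do not cover schedules whose steps are small compared with $\alpha$ from the start. One constant comes from compactness, so the results are asymptotic and make no prediction for ten-turn experiments. The upper and lower bounds on the error match, up to logarithms, for $\alpha^{-2}\le t\le c\sqrt H/\alpha^2$. We do not determine the worst-case error outside this window, and we prove no matching upper bound for MTPO-$\tau$.

# Appendix

## A Proofs for Section 3

### A.1 The toll identity (proof of Lemma 3.1)

By (2), there is a normalizer $z(x)$ such that

$$\log\frac{\pi_{t+1}}\mu=(1-\beta_t)\log\frac{\pi_t}\mu+\eta_t\bar V_t-z .$$

Average this over $y\sim\pi_t(\cdot|x)$. Since $\mathbb E_y\bar V_t=V_t+\alpha k_t$, we obtain

$$k_t-\kappa_t=(1-\beta_t)k_t+\eta_t(V_t+\alpha k_t)-z .$$

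Solving for $z$ gives

$$\log\frac{\pi_{t+1}}\mu=(1-\beta_t)\log\frac{\pi_t}\mu+\eta_t(\bar V_t-V_t)-(\kappa_t-\gamma_tk_t).\tag{6}$$

Both sides of (3) vanish at $t=1$, and (6) is the induction step. ∎

### A.2 The equilibrium of the hang-up game

Every law on outcomes $(h,j)$ is realized by a policy that agrees with $\mu$ after the answer. For such a policy, the trajectory divergence from $\mu$ equals the outcome divergence. Deviating after the answer only increases it.

The equilibrium is a best response to itself. By the Gibbs variational principle, its outcome law is proportional to $\nu_j\exp(\mathcal P((h,j)\succ\pi^*)/\alpha)$. By (4), the turn and the answer are independent, with laws

$$\Pr\nolimits_{\pi^*}[N=h]\propto e^{bh/(\alpha H)},\qquad \nu^*\propto\nu\, e^{R\nu^*/(4\alpha)}.\tag{7}$$

The optimal policy for the fixed reward $\mathcal P(\cdot\succ\mu)$ has the same law of $N$.

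## B Proofs for Section 4

We run (2) on $\mathcal M(H,b)$ with $b\le\frac14\min\{1,\alpha H\}$, and we put $L=\log(10H)$. Every algorithm in Section 4 satisfies

$$\alpha\eta_t\le\beta_t\le2\alpha\eta_t,\qquad\beta_t\le\frac2{t+2}.$$

It follows that $S_t[\eta]\le1/\alpha$ and that, for $t\ge n$,

$$\prod_{s=n}^{t-1}(1-\beta_s)\ge\frac{n(n+1)}{t(t+1)}\ge\Big(\frac nt\Big)^2.\tag{8}$$

After an answer, all actions have the same successor. At those states, $\pi_t=\mu$, $\lambda_t=0$ and $V_t=r_t(h,j)$.

By induction, the law $\nu_t$ of the answer, given that the agent answers at $o_h$, does not depend on $h$. Indeed, $r_t(h,j)=g_t(j)+bh/H+\text{const}$, where $g_t=R\nu_t/4$ in self-play and $g_t=R\nu/4$ for RLHF. Hence

$$\nu_1=\nu,\qquad\nu_{t+1}\propto\nu^{\beta_t}\nu_t^{1-\beta_t}e^{\eta_tg_t}.\tag{9}$$

Let $q_t(h)$ be the probability of answering at $o_h$, and define

$$d_t=\mathrm{KL}(\nu_t\|\nu_{t+1}),\qquad \ell_t=S_t[d],\qquad\sigma_t=L\,S_t[\gamma].$$

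Here $\sigma_t=0$ except for MTPO-$\tau$. The chain rule gives $\kappa_t(o_h)\ge q_t(h)d_t$. Also $k_t\le\log(1/\mu_{\min})=L$. Therefore

$$\lambda_{t+1}(o_h)+\sigma_{t+1}\ \ge\ (1-\beta_t)\big(\lambda_t(o_h)+\sigma_t\big)+q_t(h)\,d_t.\tag{10}$$

### B.1 Tolls shorten the conversation

**Lemma B.1.** *Let $\theta>0$, and suppose that $\lambda_t(o_h)\ge\theta+\frac b{\alpha H}$ for all $h$. Then*

$$q_t(h)\ge1-e^{-\theta}\ \text{ for all }h,\qquad \mathbb E_{\pi_t}N\le1+\frac1\theta,\qquad \mathrm{KL}(\pi^*\|\pi_t)\ge\frac{\theta H}6-1 .$$

*Proof.* Transitions are deterministic, so (3) telescopes along a trajectory:

$$\log\frac{\Pr_{\pi_t}[(h,j)]}{\nu_j/H}=W_t(h,j)-W_t(o_1)-\sum_{i\le h}\lambda_t(o_i).$$

The final value $W_t(h,j)$ depends on $h$ only through the term $S_t[\eta]\,bh/H$. Hence, for $h\ge2$,

$$\frac{\Pr_{\pi_t}[N=h]}{\Pr_{\pi_t}[N=h-1]}=\exp\Big(\frac{bS_t[\eta]}H-\lambda_t(o_h)\Big)\le e^{-\theta}.$$

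Summing a geometric series gives $q_t(h)=\Pr_{\pi_t}[N=h]/\Pr_{\pi_t}[N\ge h]\ge1-e^{-\theta}$. So $\Pr_{\pi_t}[N>h]\le e^{-\theta h}$, and $\mathbb E_{\pi_t}N\le(1-e^{-\theta})^{-1}\le1+1/\theta$.

By (7), the event $A=\{N>\lfloor H/2\rfloor\}$ has probability at least $\frac12$ under $\pi^*$. Data processing gives

$$\mathrm{KL}(\pi^*\|\pi_t)\ge\Pr\nolimits_{\pi^*}[A]\log\frac1{\Pr_{\pi_t}[A]}-\log2\ge\frac\theta2\Big\lfloor\frac H2\Big\rfloor-1\ge\frac{\theta H}6-1.\qquad∎$$

### B.2 The answers keep moving

Let $u$ be the uniform law on the three answers, and let $E_t=\mathrm{KL}(u\|\nu_t)$. Then $E_1=\log\frac53$. By the definitions,

$$E_{t+1}-E_t-d_t=\Big\langle\nu_t-u,\ \log\frac{\nu_{t+1}}{\nu_t}\Big\rangle .$$

In self-play, $\langle\nu_t-u,g_t\rangle=0$, because $R$ is antisymmetric and $Ru=0$. Substituting (9) gives

$$E_{t+1}=(1-\beta_t)E_t+\beta_t\big(E_1-\mathrm{KL}(\nu_t\|\nu)\big)+d_t.\tag{11}$$

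Since $0\le\mathrm{KL}(\nu_t\|\nu)\le\log10$, this has two consequences:

$$\ell_t\ge E_t-E_1\ge E_t-1,\qquad E_{t+1}\ge E_t-\beta_t(E_t+2)+d_t.\tag{12}$$

**Lemma B.2.** *There is a universal $C_0\ge1$ with the following property in self-play. If $t\ge2$, $\min\{1,\eta_t\}\ge C_0\alpha$ and $E_t\ge7$, then $E_{t+1}\ge7$.*

*Proof.* If $E_t\ge16$, then (12) and $\beta_t\le\frac12$ give $E_{t+1}\ge E_t/2-1\ge7$.

Otherwise $\nu_t$ lies in $\mathcal K=\{\rho:7\le\mathrm{KL}(u\|\rho)\le16\}$. This is a compact subset of the open simplex that excludes $u$. For $\rho\in\mathcal K$, the vector $R\rho$ is nonzero and sums to zero, so it is not constant. Thus $\mathrm{Var}_\rho(R\rho/4)\ge2v$ on $\mathcal K$ for a universal $v\in(0,1)$. Moreover, $\log(\rho/\nu)$ is bounded on $\mathcal K$.

Let $f$ be the vector $R\nu_t/4-(\beta_t/\eta_t)\log(\nu_t/\nu)$, centered to have mean zero under $\nu_t$. We have $\beta_t/\eta_t\le2\alpha\le2/C_0$. For $C_0$ large enough, this ensures $|f|\le1$ and $\mathbb E_{\nu_t}f^2\ge v$.

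By (9), $d_t=\varphi(\eta_t)$, where $\varphi(\eta)=\log\mathbb E_{\nu_t}e^{\eta f}$. For $\eta\le1$, the inequality $e^z\ge1+z+z^2/3$ on $[-1,1]$ gives $\varphi(\eta)\ge\log(1+v\eta^2/3)\ge v\eta^2/6$. For $\eta\ge1$, convexity gives $\varphi(\eta)\ge\eta\varphi(1)$. Taking $C_0\ge216/v$, we obtain

$$d_t\ge\tfrac v6\,\eta_t\min\{1,\eta_t\}\ge36\alpha\eta_t\ge18\beta_t .$$

By (12), $E_{t+1}\ge E_t\ge7$. ∎

### B.3 The tolls sustain themselves

Fix $T=\lceil1/(3C_0\alpha^2)\rceil$. Both MTPO and MTPO-$\tau$ have $\eta_t\ge1/(3\alpha t)$. So, for small $\alpha$, we have $T\ge2$ and

$$\min\{1,\eta_t\}\ge C_0\alpha\quad\text{for all }t<T.\tag{13}$$

The capped schedule also satisfies (13) once $C_0\alpha\le\eta_{\max}$.

**Lemma B.3.** *Consider self-play satisfying (13). Suppose that $E_n\ge7$ for some $2\le n\le T$. Then $\ell_t\ge6$ for $n\le t\le T$.*

*Suppose also that $\lambda_n(o_h)\ge\ell_n/4$ for all $h$, and that $\sigma_t\le\ell_t/8$ for $n\le t\le T$. Then, for all $h$,*

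$$\lambda_t(o_h)\ge\frac34\quad(n\le t\le T),\qquad \lambda_t(o_h)\ge\frac32\Big(\frac Tt\Big)^2-\sigma_t\quad(t\ge T).$$

*Proof.* The first claim follows from Lemma B.2 and (12).

For the second, we show by induction on $t\in[n,T]$ that $\lambda_t(o_h)+\sigma_t\ge\ell_t/4$ for all $h$. This holds at $t=n$. If it holds at $t$, then $\lambda_t(o_h)\ge\ell_t/8\ge\frac34$. Since $b/(\alpha H)\le\frac14$, Lemma B.1 applies with $\theta=\frac12$ and gives $q_t(h)\ge\frac14$. By (10),

$$\lambda_{t+1}(o_h)+\sigma_{t+1}\ge\frac{(1-\beta_t)\ell_t+d_t}4=\frac{\ell_{t+1}}4 .$$

This completes the induction. In particular, $\lambda_T(o_h)+\sigma_T\ge\frac32$. For $t\ge T$, drop the last term of (10) and apply (8). ∎

A large first step starts this induction.

**Lemma B.4.** *If $\eta_1\ge160L$, then $d_1\ge\frac7{40}\eta_1-\log10$, $E_2\ge7$, and $\lambda_2(o_h)\ge\frac7{160}\eta_1\ge\ell_2/4$ for all $h$.*

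*Proof.* For every algorithm, $g_1=R\nu/4=(0,\frac7{40},-\frac7{40})$, which has mean zero under $\nu$. Thus $\ell_2=d_1=\log\mathbb E_\nu e^{\eta_1g_1}$ lies between $\frac7{40}\eta_1-\log10$ and $\frac7{40}\eta_1$. By (11), $E_2=E_1+d_1\ge7$.

Under $\mu$, starting from $o_h$, the turn $N$ is uniform on $\{h,\dots,H\}$. Hence

$$\bar V_1(o_h,2)-V_1(o_h)=\frac7{40}-\frac{b(H-h)}{2H}\ge\frac1{20}.$$

Since $k_1=0$ and $\mu(2|o_h)\ge e^{-L}$,

$$\lambda_2(o_h)=\kappa_1(o_h)=\log\mathbb E_{y\sim\mu(\cdot|o_h)}e^{\eta_1(\bar V_1(o_h,y)-V_1(o_h))}\ge\frac{\eta_1}{20}-L\ge\frac{7\eta_1}{160}.\qquad∎$$

### B.4 Lower bound for MTPO (proof of Theorem 4.1)

For $c$ small, the hypotheses give $\eta_1=\frac2{3\alpha}\ge160L$. Lemmas B.4 and B.3, with $n=2$ and $\sigma_t=0$, yield

$$\lambda_t(o_h)\ge\tfrac34\min\{1,(T/t)^2\}\qquad\text{for all }h\text{ and all }t\ge2.\tag{14}$$

For $b=0$, Lemma B.1 turns this into

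$$\mathrm{KL}(\pi^*\|\pi_t)\ge\frac H8\min\{1,(T/t)^2\}-1 .$$

Since $T\ge1/(3C_0\alpha^2)$, inequality (5) follows. ∎

### B.5 Win rates (proof of Theorem 4.2)

Since $\alpha H\ge1$, the choice $b=\frac14$ meets the standing assumption, and (14) holds as before. Take $c\le1/(3C_0)$. For $t\le c\sqrt{H/\alpha^3}$, we have $\min\{1,(T/t)^2\}\ge1/(\alpha H)$. Lemma B.1 then applies with $\theta=1/(2\alpha H)$, so $\mathbb E_{\pi_t}N\le1+2\alpha H\le3\alpha H$.

By (7), under $\pi^*$ the variable $H-N$ is a truncated geometric variable with ratio $e^{-1/(4\alpha H)}$. Its mean is at most $4\alpha H$. Next, (7) and $\langle\nu^*,R\nu^*\rangle=0$ give

$$\tfrac14R\nu^*=\alpha\Big(\log\frac{\nu^*}\nu-\mathrm{KL}(\nu^*\|\nu)\Big).$$

Each entry of this vector is at most $\alpha\log10\le3\alpha$. The entries sum to zero, so each is at least $-6\alpha$. By (4),

$$\mathcal P(\pi_t\succ\pi^*)\le\tfrac12+3\alpha+\tfrac14(3\alpha-1+4\alpha)\le\tfrac14+5\alpha .$$

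For the comparison with $\mu$, we have $\mathbb E_\mu N\ge H/2$ and $\frac14\langle\nu^*,R\nu\rangle=-\frac14\langle\nu,R\nu^*\rangle\le6\alpha$. Therefore

$$\mathcal P(\pi_t\succ\mu)\le\tfrac38+7\alpha+\tfrac14\|\nu_t-\nu^*\|_1 .$$

The recursion (9) is MTPO on a one-turn game whose equilibrium is $\nu^*$. Theorem 5.1, whose proof does not use this appendix, applies to that game with $B_t\le3$. By Pinsker's inequality, $\|\nu_t-\nu^*\|_1\le\frac1{20}$ for $t\ge C/\alpha^2$. For small $\alpha$, this gives $\mathcal P(\pi_t\succ\mu)\le\frac25$. ∎

### B.6 Other variants (proof of Theorem 4.3)

**MTPO-$\tau$.** Here $\eta_1=1/(3\alpha)$ and $L\le\log(10\alpha^{-3})$, so Lemma B.4 applies for small $\alpha$. By induction, $S_t[\gamma]=\frac{2(t-1)}{(t+1)(t+2)}$, and hence $\sigma_t\le2L/t$.

For $2\le t\le T$, we have $\ell_t\ge6$ by Lemma B.3 and $\ell_t\ge4d_1/t^2$ by (8). The geometric mean of these bounds gives $\ell_t\ge4\sqrt{d_1}/t$. Since $d_1\ge c/\alpha$, for small $\alpha$ we get

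$$\frac{\sigma_t}{\ell_t}\le \frac{L}{2\sqrt{d_1}}\le\frac18 .$$

So the second part of Lemma B.3 applies.

For $T\le t\le\alpha^{-7/2}$ and small $\alpha$, we have $2L/t\le\frac34(T/t)^2$. Thus the inequality in (14) holds for all $2\le t\le\alpha^{-7/2}$, and (5) follows as in B.4. For larger $t$, the right side of (5) is negative, because $H\le\alpha^{-3}$.

**Capped steps.** We first show that $\lambda_t(o_h)\ge\ell_t-\log H$ for all $t$ and $h$. Since $b=0$, the value $\bar W_t(o_h,j)$ does not depend on $h$. Also $\lambda_t(o_H)=\ell_t$. Subtracting (3) at $(o_H,j)$ from (3) at $(o_h,j)$ gives

$$\lambda_t(o_h)=\ell_t+W_t(o_H)-W_t(o_h)-\log\big((H-h+1)\,q_t(h)\big).$$

Under $\pi_s$, the answer has law $\nu_s$ from either state, so the expected rewards agree. The remaining divergence from $\mu$ equals $\mathrm{KL}(\nu_s\|\nu)$ at $o_H$, and by data processing it is at least this at $o_h$. Hence $V_s(o_H)\ge V_s(o_h)$ for every $s$. So $W_t(o_H)\ge W_t(o_h)$, which proves the claim.

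Now consider (9) with $\beta_t=0$ and $\eta_t=\eta_{\max}$. By (11), $E_{t+1}=E_t+d_t$. If $E_t$ were bounded, then $\nu_t$ would stay in a compact subset of the open simplex that excludes $u$. On such a set $d_t$ is bounded below by a positive constant, a contradiction. So $E_n>7+2\log H$ for some $n\ge2$ that depends only on $H$ and $\eta_{\max}$.

As $\alpha\to0$, the first $n$ iterates of the capped algorithm converge to those of this recursion. So for small $\alpha$ the capped algorithm also has $E_n\ge7+2\log H$, and $n\le T\le\alpha^{-2}$. By (12), $\ell_n\ge2\log H$, so the claim gives $\lambda_n(o_h)\ge\ell_n/2$. Lemma B.3 now gives the inequality in (14) for all $t\ge n$, and (5) follows.

**Multi-turn RLHF.** Lemma B.4 gives $\lambda_2(o_h)\ge1/(40\alpha)$. By (10) and (8), $\lambda_t(o_h)\ge1/(10\alpha t^2)$ for all $t\ge2$. Lemma B.1 completes the proof. ∎

## C Proofs for Section 5

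Here $\beta_t=\alpha\eta_t=\frac2{t+2}$, so $\gamma_t=0$ and $\lambda_t\ge0$. Write $F_t=\mathrm{KL}(\pi^*\|\pi_t)$ and $G_t=V_t-\alpha W_t$. By (2), (3) and the definition of $W_t$,

$$\pi_{t+1}(y|x)\propto\pi_t(y|x)\,e^{\eta_t\bar G_t(x,y)},\qquad W_{t+1}=W_t+\eta_tG_t.\tag{15}$$

### C.1 Bounding the update

**Lemma C.1.** *Under $\pi_t$, the sequence $G_t(x_h)$ is a supermartingale. Moreover, $-1\le G_t\le B_t-1$ at every state.*

*Proof.* Averaging (3) over $y\sim\pi_t(\cdot|x)$ gives $k_t=\mathbb E_y\bar W_t-W_t-\lambda_t$. Combining this with $V_t=\mathbb E_y\bar V_t-\alpha k_t$, we get

$$G_t(x)=\mathbb E_y\bar G_t(x,y)+\alpha\lambda_t(x)\ge\mathbb E_y\bar G_t(x,y).$$

The function $\alpha W_t=S_t[\beta V]$ is a convex combination of $0,V_1,\dots,V_{t-1}$. At final states it lies in $[0,1]$, so $G_t\ge-1$ there. Backward induction gives $G_t\ge-1$ everywhere.

By (15), $\alpha W_t=\sum_{s<t}\beta_sG_s\ge-2\log t$. Also $\alpha W_t\ge-\alpha H\log(1/\mu_{\min})$, since every $V_s$ satisfies this bound. As $V_t\le1$, the upper bound follows. ∎

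### C.2 The one-step inequalities

**Lemma C.2.** *We have $F_1\le1/\alpha$. Let $B\ge B_t$, $z=\eta_tB$ and $\psi(z)=e^z-1-z$. Then*

$$F_{t+1}\le(1-\beta_t)F_t+Hz^2/8,\tag{16}$$

$$F_{t+1}\le(1-\beta_t)F_t+2\psi(z)(1+F_t).\tag{17}$$

*Proof.* Sum (6) along a trajectory of $\pi^*$ and take expectations. The value terms telescope, and $\mathbb E_{\pi^*}\sum_h\log\frac{\pi_t(y_h|x_h)}{\mu(y_h|x_h)}=F_1-F_t$. Rearranging,

$$F_{t+1}=(1-\beta_t)F_t+\mathbb E_{\pi^*}\sum_h\kappa_t(x_h)-\eta_t\Big[\mathbb E_{\pi^*}r_t-\alpha F_1-V_t(x_1)\Big].$$

For MTPO, the bracket equals $\mathcal P_\alpha(\pi^*\succ\pi_t)-\frac12\ge0$. For RLHF, it is nonnegative by optimality of $\pi^*$. At $t=1$, its nonnegativity gives $\alpha F_1\le1$. It remains to bound the sum of the $\kappa_t(x_h)$.

By (15),

$$\kappa_t(x)=\log\mathbb E_{y\sim\pi_t(\cdot|x)}e^{\eta_t(\bar G_t(x,y)-\mathbb E_{y'}\bar G_t(x,y'))}.$$

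Hoeffding's lemma and Lemma C.1 give $\kappa_t\le z^2/8$, which proves (16).

For (17), put $w(x)=\mathrm{Var}_{y\sim\pi_t(\cdot|x)}(\bar G_t(x,y))/B^2$. A centered variable with $|\xi|\le1$ satisfies $\mathbb Ee^{z\xi}\le1+\psi(z)\mathbb E\xi^2$. Hence $\kappa_t\le\psi(z)w$.

The function $Z=(B-1-G_t)/B$ takes values in $[0,1]$ and is a submartingale under $\pi_t$. Therefore

$$\mathbb E_{\pi_t}[Z(x_{h+1})^2\mid x_h]-Z(x_h)^2\ \ge\ \mathrm{Var}_{\pi_t}(Z(x_{h+1})\mid x_h)\ \ge\ w(x_h).$$

Telescoping gives $\mathbb E_{\pi_t}[\sum_{i\ge h}w(x_i)\mid x_h]\le1$ at every state.

Let $U=\sum_hw(x_h)$. Applying the last bound successively to the largest index, we obtain

$$\mathbb E_{\pi_t}U^n\le n!\sum_{h_1\le\dots\le h_n}\mathbb E_{\pi_t}\big[w(x_{h_1})\cdots w(x_{h_n})\big]\le n!\,.$$

Thus $\mathbb E_{\pi_t}e^{U/2}\le2$. The Donsker–Varadhan inequality gives $\frac12\mathbb E_{\pi^*}U\le F_t+\log\mathbb E_{\pi_t}e^{U/2}\le F_t+1$, which proves (17). ∎

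### C.3 Convergence (proof of Theorem 5.1)

Fix $t$, and put $B=B_t$ and $m=2B/\alpha\ge4$. Since $B_s\le B$ for $s\le t$, Lemma C.2 applies at each such $s$ with $z=m/(s+2)$. Let $Y_s=s(s+1)F_s$. Then $Y_1\le2/\alpha\le m^2/8$.

Multiplying (16) by $(s+1)(s+2)$ gives $Y_{s+1}\le Y_s+Hm^2/8$. Hence

$$Y_s\le sHm^2/8\qquad(s\le t).\tag{18}$$

At $s=t$, this is the first bound of the theorem.

Let $s_0=\lceil m^2\rceil\le2m^2$. For $s\ge s_0$ we have $z\le1$, so $\psi(z)\le z^2$. Then (17) gives

$$Y_{s+1}\le\Big(1+\frac{2m^2}{s(s+1)}\Big)Y_s+2m^2 .$$

The product of the factors in parentheses over $s\ge s_0$ is at most $e^{2m^2/s_0}\le e^2$. Using (18) at $\min\{t,s_0\}$, we conclude that

$$Y_t\le e^2\big(Hm^4/4+2m^2t\big).$$

Dividing by $t^2$ and substituting $m=2B/\alpha$ gives the second bound. ∎

### C.4 Iteration complexity (proofs of Corollary 5.2 and Remark 5.4)

Let $c_1$ be the constant in (5), and suppose $c_1H\ge3$. At $t=\lfloor\sqrt{c_1H/3}/\alpha^2\rfloor$, Theorem 4.1 gives $F_t\ge2$. This proves the lower bound on $t^*$.

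By Theorem 5.1, $F_t\le1$ whenever $t\ge120\sqrt HB_t^2/\alpha^2$. Since $B_t\le2+2\log t$, this holds for every $t\ge C\sqrt H\alpha^{-2}\log^2(H/\alpha)$. On the restricted class we have $B_t\le3$, and that class contains $\mathcal M(H,0)$. This proves the corollary.

For the remark, apply (17) with $z_s=\eta_sB_s\le\frac{4(1+\log s)}{\alpha(s+2)}$. It gives

$$1+F_{s+1}\le(1+2\psi(z_s))(1+F_s).$$

We have $\log(1+2\psi(z))\le2\min\{z,z^2\}$ for all $z\ge0$. Splitting the sum at $s=\alpha^{-1}\log(1/\alpha)$ shows that $\sum_{s\ge1}\min\{z_s,z_s^2\}\le C\alpha^{-1}\log^2(1/\alpha)$. Since $F_1\le1/\alpha$, the remark follows. ∎
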